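# A Short Proof of the Regret Bound for Conservative Planning from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Model-based Conservative Planning (MCP), an algorithm for offline reinforcement learning from trajectory preferences, and give a short proof of its regret bound under partial coverage and general function approximation. The original analysis uses thirteen lemmas and imports two maximum likelihood guarantees. Ours consists of one exponential-moment calculation, one telescoping sum, and the standard estimate for exponential weights. Beyond elementary inequalities, it uses only Hoeffding's lemma. The proof recovers both statistical terms under the original tuning. It also shows that the coefficient measuring distribution shift along the iterates can be removed. The printed theorem needs corrections, most visibly a horizon factor in the optimization error, and we show by counterexamples that they are necessary.

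## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces numerical rewards with comparisons between trajectories [Christiano et al., 2017]. In the offline problem, the learner sees a fixed dataset and aims to match any policy that the dataset covers. Zhu et al. [2023] obtained such guarantees for linear rewards, and Zhan et al. [2023] obtained them for general function classes. Both plan against a confidence set. Kang & Oh [2025] used a penalty instead, together with a value function class when the dynamics are unknown.

The MCP algorithm of Wang & Zhou [2026] penalizes the reward and transition models directly and updates the policy by mirror descent. Their main result, Theorem 4.1, bounds its regret under general function approximation. We refer to their paper as WZ. All numbering and comments concern its submitted version.

We prove this guarantee from a single statistical fact: *the penalty of any candidate model exceeds the penalty of the true model by at least the candidate's population error, up to a term of order $N^{-1/2}$.* This follows from the expectation of one product of independent factors, and the same calculation handles rewards and transitions. The penalty then pays for the model error along the comparator's trajectory. No separate estimation guarantee or uniform deviation bound is needed. Table 1 compares the argument with WZ, the only earlier proof we know. Appendix A credits the ideas we use.

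**Table 1:** Ingredients of the two proofs. Lemma numbers in the middle column are those of WZ.

| Task | WZ | This paper |
|---|---|---|
| Estimation and concentration | B.2, B.3 (imported), B.5, B.6, B.8, B.9 | One exponential moment |
| Changing the model and policy | B.1, C.4, using simulation and performance difference lemmas | One telescoping sum |
| Conservatism | B.4, B.7 | Direct comparison with the true model |
| Mirror descent | C.1–C.3 | Unrolling the update |

The theorem cannot be proved exactly as printed. Its optimization term needs a factor $H$, and its reward term needs a normalization such as $R_{\max}\ge1$. Two formulas in the algorithm must also be read in a particular way, specified in Section 3. Proposition 4.4 gives a counterexample for each of these four points.

## 2 Preliminaries

**Markov Decision Processes.** The environment has state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, initial state $s_0$, and transitions $P^\star=\{P_h^\star\}_{h=0}^{H-1}$. The reward $r^\star(\tau)\in[0,R_{\max}]$ is a function of the whole trajectory $\tau=(s_h,a_h)_{h=0}^{H-1}$. We abbreviate $R=R_{\max}$.

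A policy chooses $a_h$ from the history $z_h=(s_0,a_0,\dots,s_h)$. Let $J(\pi;r,P)$ be the expectation of $r(\tau)$ when $\pi$ runs in $P$, and put $J(\pi)=J(\pi;r^\star,P^\star)$. Under $P^\star$, the laws of $\tau$ and $(s_h,a_h)$ are denoted by $d^\pi$ and $d_h^\pi$.

**Offline PbRL.** The dataset is $\mathcal D=\{(\tau^{n,0},\tau^{n,1},y^n)\}_{n=1}^N$. Its $2N$ trajectories, recorded with their terminal states, are independent runs of a behavior policy. Their law is $\mu$, with state-action marginals $\mu_h$. Write $\Delta_r(\tau^0,\tau^1)=r(\tau^1)-r(\tau^0)$. The binary labels are drawn independently from $P_{r^\star}$, where

$$P_r(y=1\mid\tau^0,\tau^1)=\Phi\big(\Delta_r(\tau^0,\tau^1)\big).$$

The link $\Phi$ is increasing, and $\kappa=1/\inf_{|x|\le R}\Phi'(x)$ is finite.

**General Function Approximation.** The learner has a reward class $\mathcal R$ and transition classes $\mathcal P_h$. Transitions are given by densities with respect to a common measure, and $\mathcal P=\prod_h\mathcal P_h$.

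We use the bracketing numbers of Zhan et al. [2023], from which WZ take their estimation bounds. A bracket of width $w$ is a pair $l\le u$ with $\int(u-l)(y\mid x)\,dy\le w$ for every $x$. It contains the conditional densities $p$ with $l\le p\le u$. Let $\mathcal N_{\mathcal R}$ be the least number of brackets of width $1/N$ covering $\{P_r:r\in\mathcal R\}$. Let $\mathcal N_{\mathcal P}$ be the maximum over $h$ of the corresponding number for $\mathcal P_h$.

## 3 Preference-Guided Conservative Planning

### 3.1 Algorithm Formulation

Let $\widehat r$ and $\widehat P_h$ be the maximum likelihood estimators. MCP uses the penalties

$$\mathcal E_1(r)=\frac1N\sum_{n=1}^N\big|\Delta_r-\Delta_{\widehat r}\big|(\tau^{n,0},\tau^{n,1}),$$

$$\mathcal E_2(P)=\frac1N\sum_{n=1}^N\sum_{h=0}^{H-1}\sum_{i=0}^1D_{TV}\Big(P_h(\cdot\mid s_h^{n,i},a_h^{n,i}),\widehat P_h(\cdot\mid s_h^{n,i},a_h^{n,i})\Big),$$

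where $D_{TV}(p,q)=\frac12\int|p-q|$.

WZ display $\mathcal E_2$ with the observed next state inside the norm. Their proofs of Lemmas B.6 and B.9 treat it as a distance between next-state distributions, and we follow the proofs. Using the $L^1$ norm in place of $D_{TV}$ only doubles the weight $\lambda_2$ below.

### 3.2 Algorithm Implementation

**Algorithm 1 (MCP).** The inputs are $\mathcal D$, weights $\lambda_1,\lambda_2\ge0$, a learning rate $\eta$, and a reference trajectory distribution $\mu_{ref}$.

1. Compute $\widehat r$ and $\widehat P$, and let $\pi_1$ be uniform.
2. For $t=1,\dots,T$, choose
$$(r_t,P^t)\in\operatorname*{arg\,min}_{r\in\mathcal R,\,P\in\mathcal P}\Big\{J(\pi_t;r,P)-\mathbb E_{\mu_{ref}}[r]+\lambda_1\mathcal E_1(r)+\lambda_2\mathcal E_2(P)\Big\},\tag{3.1}$$
and update
$$\pi_{t+1}(a\mid z_h)\propto\pi_t(a\mid z_h)\exp\big(\eta Q_h^t(z_h,a)\big).\tag{3.2}$$
Here $Q_h^t(z_h,a)$ is the expectation of $r_t(\tau)$ when the trajectory is continued from $(z_h,a)$ by $\pi_t$ in $P^t$.
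3. Return $\pi^{\rm ALG}$, which draws $t$ uniformly from $\{1,\dots,T\}$ and runs $\pi_t$.

As in WZ, the optimizers are assumed to exist. WZ work with history-dependent policies but write $s$ for $z_h$ in (3.2). For additive rewards the two updates agree, because past rewards cancel in the normalization. For general trajectory rewards the history is needed.

## 4 Theoretical Analysis

We first recall the coverage coefficients and assumptions of WZ. Put

$$e_h^P(s,a)=D_{TV}\big(P_h(\cdot\mid s,a),P_h^\star(\cdot\mid s,a)\big),$$

and use the convention $0/0=0$.

**Definition 1 (Concentrability Coefficient for Reward).**

$$\mathfrak C_R(\pi)=\sup_{r\in\mathcal R}\frac{\mathbb E_{\tau^0\sim\mu_{ref},\,\tau^1\sim d^\pi}|\Delta_r-\Delta_{r^\star}|}{\mathbb E_{\tau^0,\tau^1\sim\mu}|\Delta_r-\Delta_{r^\star}|}.$$

**Definition 2 (Concentrability Coefficients for Transition).** For a comparator $\pi$ and for a run of Algorithm 1, respectively,

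$$\mathfrak C_P(\pi)=\max_h\sup_{P\in\mathcal P}\frac{\mathbb E_{d_h^\pi}[e_h^P]}{\mathbb E_{\mu_h}[e_h^P]},\qquad M_P=\max_{t,h}\frac{\mathbb E_{d_h^{\pi_t}}[e_h^{P^t}]}{\mathbb E_{\mu_h}[e_h^{P^t}]}.$$

**Assumption 1 (Realizability).** $r^\star\in\mathcal R$ and $P^\star\in\mathcal P$.

**Assumption 2 (Boundedness).** Every $r\in\mathcal R$ takes values in $[0,R]$.

For $\delta\in(0,1)$, define

$$\varepsilon_1=11\kappa\sqrt{\frac{\log(3\mathcal N_{\mathcal R}/\delta)}N},\qquad\varepsilon_2=8H\sqrt{\frac{\log(3\mathcal N_{\mathcal P}/\delta)}N}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every run of Algorithm 1 with $\eta=\sqrt{\log|\mathcal A|/(2R^2T)}$, and every history-dependent policy $\pi$ satisfying*

$$\lambda_1\ge\mathfrak C_R(\pi),\qquad\lambda_2\ge R\min\{\mathfrak C_P(\pi),M_P\},$$

*we have*

$$J(\pi)-J(\pi^{\rm ALG})\le2HR\sqrt{\frac{\log|\mathcal A|}T}+\lambda_1\varepsilon_1+2\max\{\lambda_2,R\,\mathfrak C_P(\pi)\}\,\varepsilon_2.$$

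The event in the theorem does not depend on $\pi$, $T$, or the weights. The weights may therefore depend on the data, as they do in WZ through $M_P$. Their tuning gives their bound.

**Corollary 4.2 (Theorem 4.1 of WZ, corrected).** *In Theorem 4.1, let $R\ge1$ and $\delta\le1/2$. Take $\lambda_1=c\,\mathfrak C_R(\pi)$ and $\lambda_2=cR\sqrt{\mathfrak C_P(\pi)M_P}$ for any constant $c\ge1$. With probability at least $1-\delta$,*

$$\begin{aligned}J(\pi)-J(\pi^{\rm ALG})\le{}&\mathcal O\left(HR\sqrt{\frac{\log|\mathcal A|}T}\right)+\mathcal O\left(\kappa R\,\mathfrak C_R(\pi)\sqrt{\frac{\log(\mathcal N_{\mathcal R}/\delta)}N}\right)\\&+\mathcal O\left(R\big(\mathfrak C_P(\pi)+M_P\big)H\sqrt{\frac{\log(\mathcal N_{\mathcal P}/\delta)}N}\right).\end{aligned}$$

This follows from $\min\{a,b\}\le\sqrt{ab}\le a+b$. The conditions on $R$ and $\delta$ serve only to match the printed form: they let us insert $R$ in the reward term and drop the $3$ in the logarithms.

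Both statistical terms are exactly those of WZ. The first term has an extra factor $H$, and it is absorbed by the third once $T\ge N\log|\mathcal A|/(\mathfrak C_P(\pi)+M_P)^2$. A simpler tuning removes $M_P$ altogether.

**Corollary 4.3 (Coverage of the comparator suffices).** *In Theorem 4.1, take $\lambda_1=\mathfrak C_R(\pi)$ and $\lambda_2=R\,\mathfrak C_P(\pi)$. With probability at least $1-\delta$,*

$$J(\pi)-J(\pi^{\rm ALG})\le2HR\sqrt{\frac{\log|\mathcal A|}T}+\mathfrak C_R(\pi)\varepsilon_1+2R\,\mathfrak C_P(\pi)\varepsilon_2.$$

The last result justifies our departures from the printed statement. It is not used in the proof of Theorem 4.1.

**Proposition 4.4 (The corrections are necessary).** *Let $\eta$ be as in Theorem 4.1. Each of the following occurs on instances satisfying Assumptions 1 and 2.*

*(a) With two actions and singleton model classes, the regret can be at least $\frac R3\min\{1,H/\sqrt T\}$ for every $N$. Thus the factor $H$ cannot be dropped.*

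*(b) Suppose $\mathcal E_2$ compares probabilities only at the observed next states. For any fixed $\lambda_2$, the regret can be at least $R/4$ for all $N$ and $T$, with $\mathfrak C_R(\pi)=0$, $\mathfrak C_P(\pi)=2$, $M_P=1$, and $|\mathcal P|=2$.*

*(c) Suppose (3.2) conditions only on the current state and action. With singleton model classes, the regret can be $R/2$ for all $N$ and $T$.*

*(d) The bound in Corollary 4.2 fails if $R$ may be arbitrarily small.*

Appendices B and C prove Theorem 4.1. Appendix D proves Proposition 4.4.

## 5 Discussion

The guarantee for MCP rests on one property of its penalties: their excess over their value at the truth dominates the population error. With weights at least as large as the comparator's coverage coefficients, scaled as in Corollary 4.3, this excess cancels the model error. One then never has to prove that the selected models are accurate. The coefficient $M_P$ is needed only to allow a smaller transition weight. Like the original analysis, ours assumes exact solutions of (3.1) and does not address their computational cost.

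# Appendix

## A Related Work

**Offline Preference-based Reinforcement Learning.** The algorithm and the form of the bound are due to WZ. The closest argument is that of Kang & Oh [2025], who use the same $\ell_1$ reward penalty and let a weight above the concentrability coefficient absorb the reward error. We borrow that idea and apply it to transitions as well. Their theorem concerns a different algorithm, and its proof uses separate lemmas for maximum likelihood and for the empirical objective. Its optimization term contains the factor $H$. Ren & Xie [2026] analyze a model-free method for preferences under additive rewards and Bellman completeness.

Our route also avoids two gaps in WZ. Their Lemma B.2 asserts a maximum likelihood error bound for every $r\in\mathcal R$, and their Lemma B.8 applies it to $r_t$. Their Lemma C.4 sums a statewise regret bound under state distributions that change with $t$.

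**Offline RL.** Penalized pessimism combined with mirror descent appears in Xie et al. [2021] and Cheng et al. [2022]. Uehara & Sun [2021] constrain the empirical squared total variation distance to the maximum likelihood model. Hong et al. [2024] combine model confidence sets with mirror ascent.

Our telescoping sum is the value difference identity of Cai et al. [2020] and Efroni et al. [2020], written for histories. Running exponential weights at each state goes back to Even-Dar et al. [2009], and Lemma C.1 is the textbook bound [Cesa-Bianchi & Lugosi, 2006].

**Likelihood Methods.** Square-root likelihood ratios and upper brackets are classical tools [Wong & Shen, 1995; Zhang, 2006]. Inequality (B.2) is Le Cam's affinity bound [Le Cam, 1973], adapted to an upper bracket. Our simplification is to put the likelihood ratio and the sampling fluctuation in the same product, which yields the required penalty inequality directly.

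## B Technical Proofs for General Function Approximation

**Notation and tools.**

- The population errors are $D_1(r)=\mathbb E_{\tau^0,\tau^1\sim\mu}|\Delta_r-\Delta_{r^\star}|$ and $D_2(P)=\sum_h\mathbb E_{\mu_h}[e_h^P]$.
- The model values are $V_h^t(z_h)=\sum_a\pi_t(a\mid z_h)Q_h^t(z_h,a)$, with $V_H^t(z_H)=r_t(\tau)$. All $Q_h^t$ and $V_h^t$ lie in $[0,R]$. The advantages are $A_h^t=Q_h^t-V_h^t$.
- Hoeffding's lemma [Hoeffding, 1963] states that if $X$ lies in an interval of length $b$, then $\mathbb Ee^{\beta(X-\mathbb EX)}\le e^{\beta^2b^2/8}$ for all real $\beta$.

**Lemma B.1.** *Let $(x_i,y_i)_{i=1}^m$ be i.i.d., with $y_i$ drawn from $p_{\theta^\star}(\cdot\mid x_i)$. Suppose $\theta^\star\in\Theta$ and $\{p_\theta\}_{\theta\in\Theta}$ is covered by at most $K$ brackets of width $w=2/m$. Let $\widehat\theta$ maximize the likelihood over $\Theta$. For each $x$, let $\ell_x$ be a pseudometric on $\Theta$ with*

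$$\ell_x(\theta,\theta')\le D_{TV}\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big).$$

*For each $\beta>0$, there is a random variable $W>0$ with $\mathbb EW\le eK^2$ such that, almost surely, for all $\theta\in\Theta$,*

$$\frac1m\sum_{i=1}^m\big[\ell_{x_i}(\theta,\widehat\theta)-\ell_{x_i}(\theta^\star,\widehat\theta)\big]\ge\mathbb E_x\ell_x(\theta,\theta^\star)-\Big(3\beta+\frac6m+\frac{\log W}{\beta m}\Big).\tag{B.1}$$

*Proof of Lemma B.1.* Write $p^\star=p_{\theta^\star}$ and discard empty brackets. For bracket $j$, let $u_j$ be its upper function and choose a member $\theta_j$. Define

$$f_j(x)=\ell_x(\theta_j,\theta^\star),\qquad g_j(x)=\int(p^\star-u_j)_+(y\mid x)\,dy.$$

Both take values in $[0,1]$. Since $\int u_k\le1+w$, Cauchy–Schwarz gives, at every $x$,

$$\Big(\int\sqrt{u_kp^\star}\Big)^2\le\int\min(u_k,p^\star)\int\max(u_k,p^\star)\le(1-g_k)(1+w+g_k)\le e^{w-g_k^2}.\tag{B.2}$$

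Set $W=\sum_{j,k}W_{jk}$, where

$$W_{jk}=\prod_{i=1}^m\sqrt{\frac{u_k(y_i\mid x_i)}{p^\star(y_i\mid x_i)}}\,\exp\Big(\beta\big[\mathbb Ef_j-f_j(x_i)+2g_k(x_i)\big]-3\beta^2\Big).$$

In each factor, integrate over $y_i$ using (B.2), apply $2\beta g_k-g_k^2/2\le2\beta^2$, and then integrate over $x_i$ using Hoeffding's lemma. The mean of the factor is at most

$$\exp\big(w/2+2\beta^2+\beta^2/8-3\beta^2\big)\le e^{1/m}.$$

By independence, $\mathbb EW\le eK^2$.

Now let $\theta$ lie in bracket $j$ and $\widehat\theta$ in bracket $k$. On the sample, $\prod_iu_k\ge\prod_ip_{\widehat\theta}\ge\prod_ip^\star>0$ almost surely. Taking logarithms in $W\ge W_{jk}$ therefore gives

$$\frac1m\sum_i\big[f_j(x_i)-2g_k(x_i)\big]\ge\mathbb Ef_j-3\beta-\frac{\log W}{\beta m}.\tag{B.3}$$

The bracket widths give $|\ell_x(\theta,\theta^\star)-f_j(x)|\le w/2$ and $\ell_x(\theta^\star,\widehat\theta)\le\int(p^\star-p_{\widehat\theta})_+\le g_k(x)+w$. By the triangle inequality,

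$$\ell_x(\theta,\widehat\theta)-\ell_x(\theta^\star,\widehat\theta)\ge\ell_x(\theta,\theta^\star)-2\ell_x(\theta^\star,\widehat\theta)\ge f_j(x)-2g_k(x)-\tfrac52w.$$

Average over the sample, apply (B.3), and use $\mathbb Ef_j\ge\mathbb E_x\ell_x(\theta,\theta^\star)-w/2$. Since $3w=6/m$, this is (B.1). □

**Lemma B.2.** *With probability at least $1-\delta$, for all $r\in\mathcal R$ and $P\in\mathcal P$,*

$$\mathcal E_1(r)-\mathcal E_1(r^\star)\ge D_1(r)-\varepsilon_1,\qquad\mathcal E_2(P)-\mathcal E_2(P^\star)\ge2\big(D_2(P)-\varepsilon_2\big).\tag{B.4}$$

*Proof of Lemma B.2.* In Lemma B.1, put $L=\log(3K/\delta)\ge1$ and $\beta=\sqrt{L/m}$. By Markov's inequality, $\log W\le\log(2eK^2/\delta)\le2L$ with probability at least $1-\delta/2$. The error in (B.1) is then at most $11\sqrt{L/m}$.

For rewards, take $m=N$, $K=\mathcal N_{\mathcal R}$, $x=(\tau^0,\tau^1)$, and $\ell_x(r,r')=|\Delta_r-\Delta_{r'}|(x)/\kappa$. The mean value theorem bounds this by $|\Phi(\Delta_r(x))-\Phi(\Delta_{r'}(x))|$, the total variation distance between the label distributions. This proves the first inequality.

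For transitions, take $m=2N$, $K=\mathcal N_{\mathcal P}$, $x=(s_h,a_h)$, $y=s_{h+1}$, and $\ell_x=D_{TV}$. We obtain a variable $W_h$ for each $h$. Sum (B.1) over $h$ and use $\sum_h\log W_h\le H\log\overline W$, where $\overline W=H^{-1}\sum_hW_h$. Since $\mathbb E\overline W\le eK^2$, the same Markov bound applies to $\overline W$. The total error is at most $11H\sqrt{L/(2N)}\le\varepsilon_2$, and the left sides sum to $\frac12[\mathcal E_2(P)-\mathcal E_2(P^\star)]$. □

*Proof of Theorem 4.1.* Work on the event (B.4), and abbreviate $\mathfrak C_R=\mathfrak C_R(\pi)$ and $\mathfrak C_P=\mathfrak C_P(\pi)$. We may assume $\mathfrak C_P<\infty$.

**Step 1. Telescoping.** Along any trajectory,

$$r_t(\tau)-J(\pi_t;r_t,P^t)=\sum_hA_h^t(z_h,a_h)+\sum_h\big[V_{h+1}^t(z_{h+1})-Q_h^t(z_h,a_h)\big].$$

Draw the trajectory by running any policy $\pi'$ in $P^\star$. Given $(z_h,a_h)$, the last bracket has mean $\int V_{h+1}^t\,d(P_h^\star-P_h^t)\le R\,e_h^{P^t}(s_h,a_h)$. Hence

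$$J(\pi';r_t,P^\star)-J(\pi_t;r_t,P^t)\le G_t(\pi')+R\sum_h\mathbb E_{d_h^{\pi'}}[e_h^{P^t}],\tag{B.5}$$

where $G_t(\pi')=\mathbb E_{d^{\pi'}}\sum_hA_h^t(z_h,a_h)$. Note that $G_t(\pi_t)=0$.

**Step 2. The penalty pays for the model error.** Compare the minimizer in (3.1) with $(r^\star,P^\star)$ and apply (B.4):

$$J(\pi_t)\ge J(\pi_t;r_t,P^t)+\mathbb E_{\mu_{ref}}[r^\star-r_t]+\lambda_1\big(D_1(r_t)-\varepsilon_1\big)+2\lambda_2\big(D_2(P^t)-\varepsilon_2\big).$$

By Definition 1,

$$J(\pi)\le J(\pi;r_t,P^\star)+\mathbb E_{\mu_{ref}}[r^\star-r_t]+\mathfrak C_RD_1(r_t).$$

Subtract, and use $\lambda_1\ge\mathfrak C_R$, inequality (B.5) with $\pi'=\pi$, and Definition 2:

$$J(\pi)-J(\pi_t)\le G_t(\pi)+\lambda_1\varepsilon_1+2\lambda_2\varepsilon_2+(R\,\mathfrak C_P-2\lambda_2)D_2(P^t).\tag{B.6}$$

If $R\,\mathfrak C_P\le2\lambda_2$, drop the last term.

Otherwise, the hypothesis gives $\lambda_2\ge RM_P$. Compare the minimizer in (3.1) with $(r_t,P^\star)$, and use (B.4) and (B.5) with $\pi'=\pi_t$:

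$$2\lambda_2\big(D_2(P^t)-\varepsilon_2\big)\le J(\pi_t;r_t,P^\star)-J(\pi_t;r_t,P^t)\le RM_PD_2(P^t)\le\lambda_2D_2(P^t).$$

Thus $D_2(P^t)\le2\varepsilon_2$. (If $\lambda_2=0$, then $M_P=0$. Since $\pi_t$ gives every action positive probability, $\mu_h\ll d_h^{\pi_t}$, and so $D_2(P^t)=0$.) In both cases, (B.6) yields

$$J(\pi)-J(\pi_t)\le G_t(\pi)+\lambda_1\varepsilon_1+2\max\{\lambda_2,R\,\mathfrak C_P\}\varepsilon_2.$$

**Step 3. Averaging.** The law $d^\pi$ does not depend on $t$, so Lemma C.1 below gives

$$\frac1T\sum_tG_t(\pi)=\mathbb E_{d^\pi}\sum_h\frac1T\sum_tA_h^t(z_h,a_h)\le2HR\sqrt{\frac{\log|\mathcal A|}T}.$$

Since $J(\pi^{\rm ALG})=T^{-1}\sum_tJ(\pi_t)$, the theorem follows. □

## C Optimization Error

**Lemma C.1.** *With $\eta$ as in Theorem 4.1, every history $z_h$ and action $a$ satisfy $\sum_{t=1}^TA_h^t(z_h,a)\le2R\sqrt{T\log|\mathcal A|}$.*

*Proof of Lemma C.1.* Under $\pi_t(\cdot\mid z_h)$, the advantage has mean zero and lies in an interval of length $R$. Unroll (3.2) and apply Hoeffding's lemma to each denominator:

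$$1\ge\pi_{T+1}(a\mid z_h)=\frac1{|\mathcal A|}\prod_{t=1}^T\frac{e^{\eta A_h^t(z_h,a)}}{\mathbb E_{a'\sim\pi_t(\cdot\mid z_h)}e^{\eta A_h^t(z_h,a')}}\ge\frac1{|\mathcal A|}\exp\Big(\eta\sum_tA_h^t(z_h,a)-\frac{T\eta^2R^2}8\Big).$$

The sum is therefore at most $\eta^{-1}\log|\mathcal A|+T\eta R^2/8\le2R\sqrt{T\log|\mathcal A|}$. □

## D Counterexamples to the Literal Statement

*Proof of Proposition 4.4.* In all four examples, $\mathcal A=\{0,1\}$, the behavior policy is uniform, $\mu_{ref}=\mu$, and $\Phi$ is the logistic function $\sigma$. The comparator is an optimal policy. We use $\eta R\le0.6/\sqrt T$ and $e^{0.6}<2$.

**(a)** Take one state, $r^\star(\tau)=\frac RH\sum_ha_h$, and singleton classes. By induction, $Q_h^t(z_h,1)-Q_h^t(z_h,0)=R/H$, and at every history $\pi_t$ plays $1$ with probability

$$q_t=\sigma\big((t-1)\eta R/H\big).$$

If $t-1\le H\sqrt T$, then $q_t\le2/3$, so $\pi_t$ has regret at least $R/3$. There are at least $\min\{T,H\sqrt T\}$ such iterations.

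**(b)** Take $H=2$ and $\mathcal S=\{s_0\}\sqcup S_+\sqcup S_-$, with $|S_+|=|S_-|=b\ge\max\{1,8\lambda_2/R\}$. The only reward is $r^\star(\tau)=R\,\mathbf 1\{s_1\in S_+\}$. Under $P_0^\star$, action $1$ leads uniformly to $S_+$, and action $0$ leads uniformly to $S_+\cup S_-$. The only other model, $P'$, differs by sending action $1$ uniformly to $S_-$.

Every transition probability from $s_0$ at step $0$ is at most $1/b$. The pointwise penalty of either model thus lies in $[0,2/b]$ and contributes at most $R/4$ to (3.1). Writing $q_t=\pi_t(1\mid s_0)$, we have

$$J(\pi_t;r^\star,P^\star)-J(\pi_t;r^\star,P')=Rq_t.$$

If $q_t>1/4$, the algorithm selects $P'$, and $q_{t+1}<q_t$. If $q_t\le1/4$, then $q_{t+1}\le e^{\eta R}q_t\le1/2$. Since $q_1=1/2$, we have $q_t\le1/2$ throughout. Every iterate therefore has regret $R(1-q_t)/2\ge R/4$.

The error $e_0^{P'}(s_0,a)$ equals $\mathbf 1\{a=1\}$. This gives $\mathfrak C_P(\pi)=2$ and $M_P=1$, the latter attained at $t=1$.

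**(c)** Take one state, $H=2$, $r^\star(\tau)=R\,\mathbf 1\{a_0=a_1\}$, and singleton classes. Under the uniform policy, the expected reward given either single action is $R/2$. The policy never changes, whereas always playing $1$ earns $R$.

**(d)** Take one state, $H=1$, $R=1/N$, and the two rewards $a\mapsto Ra$ and $a\mapsto R(1-a)$. Whichever is true, $\kappa\le6$, $\mathfrak C_R(\pi)=1$, and $\mathfrak C_P(\pi)=M_P=0$. The two laws of the dataset have total variation distance at most

$$\frac N2\big(\sigma(R)-\sigma(-R)\big)\le\frac14.$$

The regrets of any policy under the two rewards sum to $R$. Under one of them, the output therefore has regret at least $R/2$ with probability at least $3/8$. With $\delta=1/4$ and $T=N$, the bound in Corollary 4.2 would instead give regret $\mathcal O(R/\sqrt N)$ with probability at least $3/4$. This is impossible for large $N$. □
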